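# Explicit Constants for Differentiation from Noisy Data at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative $f^{(k)}$ of a random function on $[0,1]$ is to be recovered by a linear method from $n$ values with noise of variance $\sigma^2$. Ritter found the order of the minimal errors. We study the constants as $n\to\infty$ and $\sigma^2/n\to0$, under a condition of Sacks–Ylvisaker type of order $r\ge k$. In $L_2$-norm we compute the asymptotic error of the smoothing spline on equidistant points and show that it exceeds the minimal error by a factor of at most $\sqrt2$. This factor tends to one as $r\to\infty$, uniformly in $k$ and in the noise level, and also as $\sigma n^{r+1/2}\to\infty$. For exact data we obtain an explicit lower bound which is strictly larger than the eigenvalue bound and is sharp up to a factor $1+O(1/r)$. For noisy data and a single interior point, the exact asymptotic constant is expressed through a Landau inequality.

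## 1. INTRODUCTION

The usual way to differentiate noisy data is to sample at equidistant points and to differentiate a smoothing spline. How large is the resulting error? How much could be gained by any other choice of points?

We use the setting of Ritter [13]. Let $f$ be a measurable random function on $[0,1]$ with zero mean and covariance kernel $R$, where $R^{(r,r)}$ is continuous. The noise variables $\varepsilon_i$ have zero mean and known variance $\sigma^2$. They are uncorrelated with each other and with $f$. For $0\le k\le r$, a linear method

$$S_n(f,\varepsilon)=\sum_{i=1}^n(f(t_i)+\varepsilon_i)\,g_i$$

with scalars or functions $g_i$ has the error

$$e(S_n,k,t)=\big(E(f^{(k)}(t)-S_n(f,\varepsilon))^2\big)^{1/2}\quad\text{or}\quad e(S_n,k)=\big(E\|f^{(k)}-S_n(f,\varepsilon)\|_2^2\big)^{1/2}.$$

Points may be repeated. Throughout we put

$$m=r+1,\quad j=m-k,\quad \beta=\frac{2j-1}{2m},\quad q=\frac{\sigma}{\sqrt n},\quad \tau=\pi^{2m}\sigma^2n^{2m-1}.$$

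Suppose that the reproducing kernel Hilbert space $H(R)$ equals $W_2^m([0,1])$ and that $q\le1$. Ritter [13, Theorems 1 and 2] proved that the minimal errors are of order $q^{1-k/(r+1/2)}$ at a point, if $n\ge m$, and of order $q^\beta+n^{1/2-j}$ in $L_2$-norm. His upper and lower bounds contain unspecified constants which depend on $R$.

To speak of constants one has to fix the leading part of the norm in $H(R)$. We do so by condition (A) of Section 2. It holds for the $r$-fold integrated Brownian motion and, after scaling, for the Matérn kernels of smoothness $r+1/2$. Under (A), as $n\to\infty$ and $q\to0$, the natural smoothing spline on equidistant points has squared error asymptotically equal to

$$\mathcal E(n,\sigma)=\pi^{-2j}n^{1-2j}\int_0^\infty x^{-2j}\Big(1-\frac{x^{-2m}}{\tau+\sum_{l\in\mathbb Z}(x+2l)^{-2m}}\Big)dx. \tag{1}$$

Our main result, Theorem 2, is a lower bound over all designs and at all noise levels $\sigma\ge0$:

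$$\inf_{S_n}e(S_n,k)^2\ge(\vartheta-o(1))\,\mathcal E(n,\sigma),\qquad \vartheta=\max\Big(\frac12,\ \frac{2\tau}{2\tau+3},\ 1-\frac{C}{m^{1/20}}\Big). \tag{2}$$

Here $C$ is an absolute constant. Thus $\vartheta\to1$ whenever $r+\tau\to\infty$. For exact data, Theorem 3 gives

$$\liminf_{n\to\infty}n^{2j-1}\inf_{S_n}e(S_n,k)^2\ge\frac{\pi^{-2j}}{2j-1}\cdot\frac{\pi\beta/2}{\sin(\pi\beta/2)}, \tag{3}$$

and shows that this is sharp up to a factor $1+C/m$. Theorem 1 gives the exact constant at an interior point for $\sigma>0$. We do not decide whether $\vartheta$ can be replaced by one for fixed $r$ and bounded $\tau$.

For exact data, the sharp $L_2$-constant is known if $r=0$, see Lee [5] and Müller-Gronbach [8]. Speckman [17] obtained the order for $k=0$ and all $r$. For integration the constant is known for all $r$, see [14]. To our knowledge, the best explicit lower bound for $L_2$-recovery with general $r$ has been the tail sum of the eigenvalues, see [9, 15, 16]. It is the first factor on the right of (3), and it is attained if arbitrary linear functionals may be observed. By Theorem 3, function values are strictly weaker for all $r$ and $k$. For $k=0$ the loss in squared error tends to $\pi/2$ as $r\to\infty$.

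For noisy data, Plaskota [10, 11] gave explicit bounds in the case $r=k=0$. Le Gratiet and Garnier [6] found the limit of the error for $k=0$, random designs and fixed $q$ in terms of the eigenvalues. The case $\tau\to\infty$ of (2) is the counterpart of their formula, and it is the easy part of our result. Aliasing formulas of the type (1) are classical for infinite grids, see [4, 19].

The difficult case is that of bounded $\tau$, where one must show that no irregular design avoids aliasing. Our tool is a differential inequality for the fraction of the variance at a given frequency that a design recovers.

## 2. THE ERROR FOR GIVEN SAMPLING POINTS

Let $W=W_2^m([0,1])$, and let $W_0$ consist of those $h\in W$ for which $h,\dots,h^{(r)}$ vanish at $0$ and $1$. We assume the following.

**(A)** $W_0\subset H(R)\subset W$, and $\Delta\Delta^*-I$ is compact on $L_2([0,1])$, where $\Delta:H(R)\to L_2([0,1])$ is given by $\Delta h=h^{(m)}$.

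EXAMPLE 1. Suppose that the inclusions in (A) hold and that $K=R^{(r,r)}$ has bounded continuous derivatives up to order two off the diagonal. Suppose also that $K^{(1,0)}(t-,t)-K^{(1,0)}(t+,t)=1$. Any other constant positive jump is reduced to this case by scaling $f$. Then

$$\langle\Delta\Delta^*1_{[0,s]},1_{[0,t]}\rangle=K(s,t)-K(s,0)-K(0,t)+K(0,0)=\min(s,t)+\int_0^s\!\!\int_0^tK^{(1,1)}.$$

Hence $\Delta\Delta^*-I$ has a bounded kernel, and (A) holds. The inclusions follow from the Sacks–Ylvisaker conditions if $R^{(r,i)}(\cdot,0)=0$ for $i<r$, see [16] and [13, Remark 4].

The kernel of $\Delta$ is finite dimensional. By polar decomposition, $\Delta^*\Delta-I$ is therefore compact as well. Unit vectors of $H(R)$ which tend to zero in $L_2$ tend to zero weakly. So for each $\epsilon>0$ there is $c_\epsilon$ with

$$\big|\|h\|_R^2-\|h^{(m)}\|_2^2\big|\le\epsilon\|h\|_R^2+c_\epsilon\|h\|_2^2,\qquad h\in H(R). \tag{4}$$

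All asymptotic statements refer to fixed $R$ and $k$ and to an arbitrary sequence $(n,\sigma)$ with $n\to\infty$ and $q\to0$. The letter $C$ denotes absolute constants.

Fix $t_1,\dots,t_n$ and $\sigma>0$. By [13, (9), (10)], the best linear method $S_n^*$ for these points satisfies

$$e(S_n^*,k,t)^2=\sup\Big\{h^{(k)}(t)^2:\|h\|_R^2+\sigma^{-2}\sum_ih(t_i)^2\le1\Big\}, \tag{5}$$

and $e(S_n^*,k)^2$ is the integral of (5) over $t$. The natural smoothing spline method is $S_n^\dagger(f,\varepsilon)=(h^\dagger)^{(k)}$, where $h^\dagger\in W$ minimizes $\|h^{(m)}\|_2^2+\sigma^{-2}\sum_i(h(t_i)-f(t_i)-\varepsilon_i)^2$.

We now describe the design by a function of the frequency $x$, measured in units of $\pi n$. Write

$$s(x)=x^{-2m},\qquad y=x^{2m},\qquad\varphi(x)=x^{-2j},\qquad x_l=x+2l/n\quad(l\in\mathbb Z).$$

Let $U=\operatorname{diag}(e^{2\pi\mathrm it_1},\dots,e^{2\pi\mathrm it_n})$ and $v_l=n^{-1/2}U^l(1,\dots,1)^T$. For $x\notin(2/n)\mathbb Z$ define

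$$M(x)=\tau I+\sum_ls(x_l)v_lv_l^*,\qquad P_{ab}(x)=\sqrt{s(x_a)s(x_b)}\;v_a^*M(x)^{-1}v_b,$$

and put

$$p=P_{00},\qquad\kappa_l=|P_{0l}|^2,\qquad Z=\tau M^{-1},\qquad F(p)=\int_0^\infty\varphi\,(1-p)\,dx.$$

The numbers $P_{ll}$ are ridge leverage scores of the Fourier modes, cf. [1].

We have $M(x_l)=U^{-l}M(x)U^l$ and $M(-x)=\overline{M(x)}$. Hence $p$ is even and

$$P_{ll}(x)=p(x_l),\qquad\kappa_l(x)=\kappa_{-l}(x_l)=\kappa_{-l}(-x). \tag{6}$$

If $M_l$ denotes $M$ without its $l$th term, then

$$M^{-1}=M_l^{-1}-\frac{M_l^{-1}v_lv_l^*M_l^{-1}}{x_l^{2m}+v_l^*M_l^{-1}v_l}.$$

Thus $p$ extends smoothly to $\mathbb R$, and $1-p=O(y)$ as $x\to0$.

By $\langle\cdot\rangle$ we denote the mean over $x\in(0,2/n)$. For even $g$ we have $\langle\sum_lg(x_l)\rangle=n\int_0^\infty g$. Finally, define a measure $\Pi$ on $(0,\infty)^2$ by

$$\iint g(x,x')\,d\Pi=\int_0^\infty\sum_{l\ne0}g(x,|x_l|)\,\kappa_l(x)\,dx.$$

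By (6), $\Pi$ is symmetric.

PROPOSITION 1. *For every design and all $x>0$ outside $(2/n)\mathbb Z$,*

$$0\le p\le\frac1{1+\tau y},\qquad\int_0^\infty p\,dx+\frac{\langle\operatorname{tr}Z\rangle}n=1, \tag{7}$$

$$\sum_{l\ne0}\kappa_l\le p(1-p)-\tau yp^2, \tag{8}$$

$$-\frac{p'}{2m}=\frac{p(1-p)}x-\sum_{l\ne0}\frac{\kappa_l}{x_l}. \tag{9}$$

*Proof.* The two parts of (7) follow from $M\ge\tau I+s\,v_0v_0^*$ and from $\sum_lP_{ll}=\operatorname{tr}(I-Z)$. Next,

$$\sum_l\kappa_l=s\,v_0^*M^{-1}(M-\tau I)M^{-1}v_0=p-\tau s\|M^{-1}v_0\|^2.$$

Since $\kappa_0=p^2$ and $\|M^{-1}v_0\|\ge v_0^*M^{-1}v_0=yp$, we get (8). To obtain (9), differentiate $p=s\,v_0^*M^{-1}v_0$, using $s'=-2ms/x$ and $(M^{-1})'=-M^{-1}M'M^{-1}$. ∎

For $t_i=i/n$, the vectors $v_0,\dots,v_{n-1}$ are orthonormal and $v_{l+n}=v_l$. In this case $p$ equals

$$p_*(x)=\frac1{1+y(\tau+a(x))},\qquad a(x)=\sum_{l\ne0}s(x+2l). \tag{10}$$

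Moreover, $\kappa_{ln}(x)=p_*(x)p_*(x+2l)$, and all other $\kappa_l$ vanish. Since $s+a\ge1$, we have $p_*\le s$. With $F_*=F(p_*)$, formula (1) reads $\mathcal E=\pi^{-2j}n^{1-2j}F_*$.

Two lower bounds are immediate from (7):

$$F(p)\ge A:=\int_0^\infty\frac{\varphi\,\tau y}{1+\tau y}\,dx=\frac{\pi\tau^\beta}{2m\sin\pi\beta},\qquad F(p)\ge B:=\int_1^\infty\varphi\,dx=\frac1{2j-1}. \tag{11}$$

PROPOSITION 2. *Assume (A) and $\sigma>0$, and fix $\epsilon>0$. For designs which contain a grid $\{i/n':1\le i\le n'\}$ with $n'\ge\epsilon n$,*

$$e(S_n^*,k)^2\sim e(S_n^\dagger,k)^2\sim\pi^{-2j}n^{1-2j}F(p).$$

*Proof.* Put $\ell=q^{1/m}+1/n$ and $Q(h)=\|h^{(m)}\|_2^2+\sigma^{-2}\sum_i|h(t_i)|^2$. By (11), the right-hand side of the claim is at least of order $\ell^{2j-1}$. So terms $O(\ell^{2j})$ are negligible.

Polynomial interpolation at groups of $m$ neighbouring grid points gives

$$\|h\|_2^2\le c\Big(\frac1{n'}\sum_i|h(i/n')|^2+n'^{-2m}\|h^{(m)}\|_2^2\Big),$$

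cf. [12]. Together with the standard inequality $\|h^{(k)}\|_2\le c(\ell^{-k}\|h\|_2+\ell^j\|h^{(m)}\|_2)$, this yields

$$\|h\|_2^2\le c\,\ell^{2m}Q(h),\qquad\|h^{(k)}\|_2^2\le c\,\ell^{2j}Q(h),\qquad h\in W, \tag{12}$$

where $c$ depends only on $m$ and $\epsilon$.

For a closed subspace $X$ of $W$, or of its complexification, let $\operatorname{Tr}X=\sum_i\|h_i^{(k)}\|_2^2$, where $(h_i)$ is a $Q$-orthonormal basis of $X$. By (4), (5) and (12), $e(S_n^*,k)^2\sim\operatorname{Tr}H(R)$. Since $W_0$ has codimension $2m$, (12) also gives

$$\operatorname{Tr}X=\operatorname{Tr}W+O(\ell^{2j})\quad\text{uniformly for }W_0\subset X\subset W. \tag{13}$$

For $0<x<2/n$, let $X_x$ be defined by the conditions $h^{(i)}(1)=e^{\mathrm i\pi nx}h^{(i)}(0)$, $0\le i<m$. Its elements are the functions $h(t)=\sum_lb_l\sqrt{s(x_l)}\,e^{\mathrm i\pi nx_lt}$ with $b\in\ell_2$. With $Vb=\sum_lb_l\sqrt{s(x_l)}\,v_l$ we have

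$$Q(h)=(\pi n)^{2m}\big(\|b\|^2+\tau^{-1}\|Vb\|^2\big),\qquad(I+\tau^{-1}V^*V)^{-1}=I-P.$$

Hence $\operatorname{Tr}X_x=(\pi n)^{-2j}\sum_l\varphi(x_l)(1-p(x_l))$. Averaging over $x$ and using (13) proves the claim for $S_n^*$.

For $h\in W$ and $u\in\mathbb R^n$, let $h^\dagger$ be the spline for the data $h(t_i)+\sigma u_i$. Consider the subspace of $L_2\times\mathbb R^n$ formed by the pairs $(g^{(m)},-(g(t_i)/\sigma)_i)$ with $g\in W$. It is isometric to $(W,Q)$, and the orthogonal projection of $(h^{(m)},u)$ onto it is given by $g=h-h^\dagger$. Therefore the operator $\mathcal D:(h^{(m)},u)\mapsto(h-h^\dagger)^{(k)}$ satisfies $\|\mathcal D\|_{HS}^2=\operatorname{Tr}W$ and $\|\mathcal D\|^2=O(\ell^{2j})$. Now

$$e(S_n^\dagger,k)^2=\operatorname{tr}\big(\mathcal D(\Delta\Delta^*\oplus I)\mathcal D^*\big).$$

Split $\Delta\Delta^*-I$ into an operator of finite rank and one of arbitrarily small norm. It follows that $e(S_n^\dagger,k)^2\sim\operatorname{Tr}W$. ∎

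## 3. DESIGN PROBLEM AND ASYMPTOTIC CONSTANTS

We now vary the sampling points, and we begin with the pointwise problem. Let $\lambda=k/(r+1/2)$ and

$$D=\sup\{h^{(k)}(0)^2:\|h^{(m)}\|_{L_2(\mathbb R)}^2+\|h\|_{L_\infty(\mathbb R)}^2\le1\}.$$

By dilation, $D=\Lambda^2\lambda^\lambda(1-\lambda)^{1-\lambda}$, where $\Lambda$ is the best constant in the Landau inequality $\|h^{(k)}\|_\infty\le\Lambda\|h\|_\infty^{1-\lambda}\|h^{(m)}\|_2^\lambda$ on $\mathbb R$, see [3]. The duality in the next proof goes back to Elfving [2]. See Micchelli [7] and Spruill [18] for related worst case problems.

THEOREM 1. *Assume (A), $\sigma>0$, and let $0<t<1$ be fixed. As $n\to\infty$ and $q\to0$,*

$$\inf_{S_n}e(S_n,k,t)^2\sim D\,q^{2-2\lambda}.$$

*If $r\ge2$ and $k\ge1$, then the number of distinct sampling points tends to infinity for every sequence of methods which attains this constant.*

*Proof.* Put $v=q^{2/(2m-1)}$, and let $\xi_n$ be the empirical distribution of the points $(t_i-t)/v$. Take $h\ne0$ in $W_2^m(\mathbb R)$ with compact support. Inserting $q\,h((\cdot-t)/v)$ into (5) and using (4) we obtain

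$$e(S_n,k,t)^2\ge\frac{q^{2-2\lambda}\,h^{(k)}(0)^2}{\|h^{(m)}\|_2^2+\int h^2d\xi_n+o(1)}. \tag{14}$$

Now let $h$ be bounded with $h^{(m)}\in L_2(\mathbb R)$. Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. On $\{\rho\le|x|\le2\rho\}$ the $L_2$-norm of $\rho^{i-m}h^{(i)}$ is at most a constant times $\rho^{1/2-m}\|h\|_\infty+\|h^{(m)}\|_{L_2(|x|\ge\rho)}$. So $(h\chi(\cdot/\rho))^{(m)}\to h^{(m)}$ in $L_2$ as $\rho\to\infty$. Thus compactly supported functions suffice in the definition of $D$, and (14) gives the lower bound.

For the upper bound take increasing finite sets $X_N\subset\mathbb R$ with dense union and at least $m$ elements. Define $D_N$ like $D$, with $\max_{X_N}|h|$ in place of $\|h\|_\infty$. Almost extremal functions are bounded in $W_2^m$ on each compact interval. A weak limit of them is admissible for $D$. Hence $D_N\to D$, and $D$ is attained by some $h_0$.

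By the Hahn–Banach theorem there are $c_x$ and $g$ with

$$h^{(k)}(0)=\sum_{x\in X_N}c_xh(x)+\int g\,h^{(m)},\qquad\|c\|_1^2+\|g\|_2^2=D_N,$$

for all $h$ with $h^{(m)}\in L_2$. Necessarily $g$ vanishes outside the convex hull of $X_N\cup\{0\}$. Observe $f$ at $t+vx$ exactly $\lfloor n|c_x|/\|c\|_1\rfloor$ times, and combine the sample means with the weights $v^{-k}c_x$. The noise contributes $(1+o(1))q^{2-2\lambda}\|c\|_1^2$ to the squared error. The function contributes $q^{2-2\lambda}\|\Delta^*g_v\|_R^2$, where $g_v=v^{-1/2}g((\cdot-t)/v)$. Since $g_v\to0$ weakly, (A) gives $\|\Delta^*g_v\|_R\to\|g\|_2$. This proves the upper bound.

Finally, let $m\ge3$ and $k\ge1$. Suppose that $D$ is attained along a subsequence with a bounded number of distinct points. We may assume that $\xi_n$ converges vaguely to a finitely supported measure $\xi$ of mass at most one. By (14) and the cut-off argument,

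$$h^{(k)}(0)^2\le D\Big(\|h^{(m)}\|_2^2+\int h^2d\xi\Big)$$

for all bounded $h$ with $h^{(m)}\in L_2$. Equality must hold for $h_0$, and $|h_0|$ must be maximal at each atom of $\xi$. In particular $h_0'$ vanishes at the atoms. The first variation shows that on $(0,\infty)$ the function $h_0$ is a $C^{2m-2}$ spline of degree $2m-1$ with knots at the atoms.

Being bounded, $h_0$ is constant on a maximal half-line $[b,\infty)\subset[0,\infty)$. We have $b>0$ because $h_0^{(k)}(0)\ne0$. Just left of $b$ we have $h_0=c_0+c_1(b-x)^{2m-1}$ with $c_1\ne0$. This polynomial has no critical point left of $b$, so the formula holds on $[0,b]$. Hence $h_0'(0)h_0''(0)<0$. The same argument on $(-\infty,0)$ gives the opposite sign, which contradicts $h_0\in C^2$. ∎

*Remark 1.* For $r=k=1$ we have $D=(3/16)^{1/3}$, and the central difference of the sample means at $t\pm(12q^2)^{1/3}$ is asymptotically optimal. Indeed, let $b^3=12$. The central difference at $\pm b$ has $\|c\|_1^2+\|g\|_2^2=b^{-2}+b/6=b/4$. The function $\operatorname{sgn}(x)(1-(1-|x|/b)_+^3)$ gives $D\ge b/4$.

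We turn to the $L_2$-norm. From now on $S_n^\dagger$ uses the points $t_i=i/n$. For $\sigma=0$ it is natural spline interpolation.

THEOREM 2. *There is an absolute constant $C$ with the following property. Assume (A), $0\le k\le r$ and $\sigma\ge0$, and define $\vartheta$ by (2). As $n\to\infty$ and $q\to0$,*

$$(\vartheta-o(1))\,\mathcal E(n,\sigma)\le\inf_{S_n}e(S_n,k)^2\le e(S_n^\dagger,k)^2=(1+o(1))\,\mathcal E(n,\sigma).$$

*If in addition $\sigma n^{r+1/2}\to\infty$, then $\inf_{S_n}e(S_n,k)^2\sim q^{2\beta}/(2m\sin\pi\beta)$.*

*Proof.* **Step 1: Reduction.** For fixed $n$, the minimal error, $e(S_n^\dagger,k)$, $\vartheta$ and $\mathcal E$ are continuous at $\sigma=0$. So we may assume $\sigma>0$. Proposition 2 gives the statement on $S_n^\dagger$. We shall prove that

$$F:=F(p)\ge\vartheta F_*\quad\text{for every $n$, every design and every }\tau>0. \tag{15}$$

Given any design, add a grid of $\lceil\epsilon n\rceil$ points. This does not increase the error of the best method, and it increases $\tau$. Both $\vartheta$ and $F_*$ are nondecreasing in $\tau$. Proposition 2 and (15) therefore give the lower bound with an extra factor $(1+\epsilon)^{1-2j}$. Then let $\epsilon\to0$.

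**Step 2: The first two terms in $\vartheta$.** Put $g=\tau y/(1+\tau y)$. By (10),

$$0\le1-g-p_*\le ya(1-g). \tag{16}$$

Let $a_1(x)=\sum_{l\ne0}\varphi(x+2l)$. Then $\int_0^1a_1=B$. On $(0,1)$ we have $\varphi ya\le a\le a_1$, and $\varphi+a_1\ge\varphi(x)+\varphi(2-x)\ge2$ by convexity. Hence

$$F_*\le B+\int_0^1\big(\varphi g+a_1(1-g)\big)=2B+\int_0^1(\varphi-a_1)g\le2B+2\int_0^1(\varphi-1)g. \tag{17}$$

On the other hand, (7) gives

$$F-B\ge\int_0^\infty(\varphi-1)(1_{(0,1)}-p)\ge\int_0^1(\varphi-1)g.$$

Thus $F_*\le2F$.

On $(0,1)$ we have $a\le a(1)\le\pi^2/4-1<3/2$, so (16) yields $1-g-p_*\le3g/(2\tau)$. On $(1,\infty)$ we have $1-g\le g/\tau$. Therefore

$$F_*\le\Big(1+\frac3{2\tau}\Big)A. \tag{18}$$

With (11), this gives the second term in $\vartheta$ and the last assertion of the theorem.

**Step 3: The remaining range.** Put $T=m^{1/20}$. We must show that $F\ge(1-C/T)F_*$, and we may assume that $m$ exceeds a suitable absolute constant. Three cases are immediate.

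- If $\tau>T$, use (18).
- If $A>TB$, use $F_*\le A+2B$, which follows from (17).
- If $\tau\le T$ and $j<m/T^2$, use $F_*\le B+\int_0^1x^{2k}(\tau+a)\le B+(T+2)/(2k+1)\le(1+C/T)B$.

There is nothing to prove if $F>F_*$. In the remaining case $F\le F_*\le(T+2)B$, so that

$$\tau\le T,\qquad j\ge m/T^2,\qquad F\le2T^3/m. \tag{19}$$

Put

$$L=\log T,\qquad\delta=\frac{3L}{2m},\qquad x_-=1-\delta/3,\qquad x_+=1+\delta,\qquad d=p-p_*.$$

Up to absolute factors, $y$ equals $T^{-1}$ at $x_-$ and $T^{\pm3}$ at $1\pm\delta$.

**Step 4: The function $p$ essentially crosses $p_*$ only once.** Let $G(x,u)=2u(1-u)-\tau yu^2$ and $\rho_1(x)=\sum_{l\ne0}\kappa_l\,(1/|x_l|-1)_+$. By (8) and (9),

$$-p'/(2m)\le G(x,p)+\rho_1+C\delta\quad\text{a.e. on }[x_-,x_+].$$

The symmetry of $\Pi$, (8) and (19) give

$$\int_0^\infty\rho_1\le\int_0^1(1/x-1)(1-p)\le F\max_{[0,1]}x^{2j-1}(1-x)\le\frac F{2j}\le\frac{T^5}{m^2}.$$

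For equidistant points, (8) is an equality. For $x\in[x_-,x_+]$ all terms of the sums in (8) and (9), except the one at the frequency $x-2$, add up to at most $C4^{-m}$, because $p_*\le s$. Hence $-p_*'/(2m)\ge G(x,p_*)-C\delta$ on this interval.

For $0\le u\le1/(1+\tau y)$ we have $\partial_uG\ge-2$. At almost every point of $[x_-,x_+]$ with $d<0$ it follows that

$$-d'\le4m|d|+2m(\rho_1+C\delta).$$

Let $\bar x$ be the first point of $[x_-,x_+]$ with $d\ge0$, and let $\bar x=x_+$ if there is none. The interval has length $2L/m$. Gronwall's inequality yields

$$d\le0\ \text{ on }[x_-,\bar x),\qquad d\ge-CT^8\Big(\frac{T^5}m+m\delta^2\Big)\ge-CT^{-7}\ \text{ on }(\bar x,x_+]. \tag{20}$$

**Step 5: The mass lost through the noise.** We claim that

$$\int_0^\infty p+\frac12\int_{1-\delta}^{1+\delta}\tau yp\le1+\frac C{T^2m}\qquad\text{if }\tau>T^{-2}. \tag{21}$$

Let $\Gamma$ be the Gram matrix of $N\le n\delta+1$ consecutive vectors $v_l$. Its entries are $n^{-1}\operatorname{tr}U^{b-a}$, and it does not depend on $x$. We first show that, in the trace norm,

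$$\|\Gamma-I\|_1\le CT^{-5/2}N. \tag{22}$$

Put $\eta=6L/j$, so that $4\delta\le\eta\le CT^3/m$. A tilde marks quantities formed with $\tilde s=\min(s,\eta^{-2m})$ instead of $s$. Since $\tilde M\le M$, we have $\tilde p\ge p$ on $[\eta,\infty)$. The identity in (7) and the bound $\sum_{b\ne a}|\tilde P_{ab}|^2\le1-\tilde P_{aa}$ hold with the same proofs. Define

$$X=\tilde Z+\tilde M^{-1}\sum_{|x_l|>1}s(x_l)v_lv_l^*,\qquad\gamma_\nu=\frac1n\sum_{|x_l|\le1}\Big(\frac{\tilde s(x_l)}{\tilde s(x_{l-\nu})}\Big)^{1/2}\tilde P_{l-\nu,l}.$$

From $I=\tilde M^{-1}\tilde M$ and $v_l^*U^\nu=v_{l-\nu}^*$ we get

$$n^{-1}\operatorname{tr}U^\nu=n^{-1}\operatorname{tr}(U^\nu X)+\gamma_\nu.$$

The matrix $(\operatorname{tr}(U^{b-a}X))_{a,b}$ is a combination of rank one matrices of trace norm $N$, with the coefficients $X_{ii}$. Also $\sum_i|X_{ii}|\le\|X\|_1$ and $|\gamma_0-1|\le\|X\|_1/n$. Estimating the remaining part through its Hilbert–Schmidt norm, we find

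$$\frac{\|\Gamma-I\|_1}N\le\frac{2\|X\|_1}n+\Big(\sum_{0<|\nu|\le n\delta}|\gamma_\nu|^2\Big)^{1/2}. \tag{23}$$

We average the right-hand side over $x$. First, since $\|\tilde M^{-1}\|\le1/\tau$,

$$\frac{\langle\|X\|_1\rangle}n\le1-\int_0^\infty\tilde p+\frac1\tau\int_1^\infty s\le\eta+F+\frac{T^2}{2m-1}\le\frac{CT^3}m.$$

Next let $\omega(x)=\max_{|x'-x|\le2\delta}\tilde s(x')/\tilde s(x)$. Then $\omega=1$ on $[0,\eta]$, and $\omega\le(1-2\delta/x)^{-2m}\le e^{12L/x}$ for $x\ge\eta$. The function $x^{2j}e^{12L/x}$ increases for $x\ge\eta$. So $\omega\le T^{12}\varphi$ on $[\eta,1]$, and $\omega\le T^{12}$ on $[1,\infty)$.

For almost every $x$ the sum defining $\gamma_\nu$ has $n$ terms. Apply the Cauchy–Schwarz inequality, and collect the terms with the same first index $l-\nu$. This gives

$$\Big\langle\sum_{0<|\nu|\le n\delta}|\gamma_\nu|^2\Big\rangle\le\int_0^{1+2\delta}\omega\,(1-\tilde p)\le\eta+T^{12}(F+2\delta)\le\frac{CT^{15}}m.$$

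Since $m=T^{20}$, (22) follows from (23).

For given $x$ let $Y=\sum v_lv_l^*$, summed over the $N$ indices with $|x_l-1|\le\delta$. Then $\langle N\rangle=n\delta$, and $Y$ has the same nonzero eigenvalues as $\Gamma$. As $0\le Z\le I$,

$$\operatorname{tr}(ZY)\le\operatorname{tr}Z+\operatorname{tr}(Y-I)_+\le\operatorname{tr}Z+\|\Gamma-I\|_1.$$

The mean of the left-hand side is $(n/2)\int_{1-\delta}^{1+\delta}\tau yp$. Now (21) follows from (7) and (22).

**Step 6: Comparison.** If $\tau\le T^{-2}$, put $w=1$ and $b=\infty$. Otherwise put $w=1+\tau y/2$ and $b=x_+$. In both cases

$$\int_0^bw\,d\ dx\le\frac C{T^2m},\qquad\int_b^\infty\varphi\,d\ dx\le\frac C{Tm}. \tag{24}$$

To see this, note that $\tau yp_*=\tau/(\tau+s+a)$ is even and 2-periodic, and that

$$\int_0^\infty p_*+\frac12\int_0^2\tau yp_*=1.$$

In the first case this identity and (7) give $\int_0^\infty d\le\int_0^1\tau y\le\tau/(2m)$. In the second case the identity and (21) give

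$$\int_0^bw\,d\ dx\le\frac C{T^2m}+\int_0^{1-\delta}\tau y+\int_{x_+}^\infty s\le\frac C{T^2m},$$

while $\int_b^\infty\varphi p\le\tau^{-1}\int_{x_+}^\infty s\le C/(Tm)$. This proves (24).

Let $\gamma=\varphi(\bar x)/w(\bar x)$, so that $\gamma\le CT$. By (24),

$$F_*-F=\int_0^\infty\varphi\,d\ dx\le\int_0^b(\varphi-\gamma w)\,d\ dx+\frac C{Tm}.$$

The function $\varphi-\gamma w$ is positive left of $\bar x$ and negative right of it. We split the last integral into four parts.

- On $(0,x_-)$ we have $d\le ya$ by (7) and (16). This part is at most $\int_0^{x_-}a\le\int_{2-x_-}^\infty s\le C/(Tm)$.
- On $(x_-,\bar x)$ the integrand is nonpositive by (20).
- On $(\bar x,x_+)$ we have $\gamma w\le CT^5$. By (20), this part is at most $CT^{-2}L/m$.
- On $(x_+,b)$, which is nonempty only if $w=1$, we have $d\ge-s$. This part is at most $\gamma\int_{x_+}^\infty s\le C/(T^2m)$.

Hence $F_*-F\le C/(Tm)$. Since $F_*\ge B\ge1/(2m)$, the proof of (15) is complete. ∎

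For exact data, (9) can be integrated against an explicit multiplier. This gives a closed formula and a better rate in $r$.

THEOREM 3. *Assume (A), $0\le k\le r$ and $\sigma=0$. Put*

$$c_{r,k}=\frac{\pi^{-2j}}{2j-1}\cdot\frac{\pi\beta/2}{\sin(\pi\beta/2)}.$$

*Then, with an absolute constant $C$,*

$$c_{r,k}\le\liminf_{n\to\infty}n^{2j-1}\inf_{S_n}e(S_n,k)^2\le\lim_{n\to\infty}n^{2j-1}e(S_n^\dagger,k)^2\le\Big(1+\frac Cm\Big)c_{r,k}.$$

*Proof.* Let $\psi(z)=\pi z/\sin\pi z$ and $\gamma=\psi(\beta/2)$. As in Step 1 above, the lower bound follows if $F(p)\ge B\gamma$ for every design and every $\tau>0$.

Put $p_0=1/(1+y^2)$, $d=p-p_0$, and $\rho(x)=\sum_{l\ne0}\kappa_l\,(1/|x_l|-1/x)$. By (8) and (9),

$$-\frac{p'}{4m}\le\frac{p(1-p)}x+\frac\rho2,\qquad\text{whereas}\qquad-\frac{p_0'}{4m}=\frac{p_0(1-p_0)}x.$$

By concavity,

$$-\frac{d'}{4m}\le\frac{(1-2p_0)\,d}x+\frac\rho2. \tag{25}$$

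In the variable $u=1-p_0$ we have $\Phi:=x^{1-2j}=((1-u)/u)^{\beta/2}$ and $\int_0^1\Phi\,du=\gamma$. Integration by parts gives $F(p_0)=B\gamma$. Define

$$\Psi_1=\frac1u\int_0^u\Phi,\qquad\Psi_2=\frac1{1-u}\int_u^1\Phi,\qquad\Psi=\Psi_1-\Psi_2\ge0.$$

Both $\Psi_1$ and $\Psi_2$ decrease in $x$, and $0\le\Psi_2\le\gamma$. From $u(1-u)\Psi=\int_0^u(\Phi-\gamma)$ we get

$$\frac{x\,\Psi'(x)}{4m}=\Phi-\gamma+(1-2p_0)\Psi.$$

Together with (25) this yields

$$\frac{(\Psi d)'}{4m}\ge\frac{(\Phi-\gamma)\,d}x-\frac{\Psi\rho}2.$$

We have $\Psi=O(1+x^{1-2j})$, $d=O(y)$ at zero, and $d=O(1/y)$ at infinity. So $\Psi d$ vanishes at both ends. The integrals below converge absolutely, because $\Psi(x)/x'=O(1+\varphi(x)+\varphi(x'))$ and the marginals of $\Pi$ have density at most $p(1-p)$. By the symmetry of $\Pi$,

$$\int_0^\infty(\Phi-\gamma)\,d\,\frac{dx}x\le\frac14\iint\big(\Psi(x)-\Psi(x')\big)\Big(\frac1{x'}-\frac1x\Big)d\Pi.$$

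The contribution of $\Psi_1$ to the integrand is nonpositive. That of $\Psi_2$ is at most $\gamma(|1/x-1|+|1/x'-1|)$. Hence

$$\int_0^\infty(\Phi-\gamma)\,d\,\frac{dx}x\le\frac\gamma2J,\qquad J=\int_0^\infty p(1-p)\,|1/x-1|\,dx. \tag{26}$$

Let $\chi=1_{(0,1)}$. The substitution $x\mapsto1/x$ shows that $\int_0^\infty(p_0-\chi)\,dx/x=0$. By (7),

$$\int_0^\infty d\,\frac{dx}x=\int_0^\infty(p-\chi)\,dx-\int_0^\infty|p-\chi|\,|1/x-1|\,dx\le-J.$$

Adding $\gamma$ times this to (26) gives $F(p_0)-F(p)\le-\gamma J/2\le0$, as required.

For the upper bound we estimate $F_*$ at $\tau=0$. Let $\hat p(x)=1/(1+(x/(2-x))^{2m})$ on $(0,2)$, and let $\hat p=0$ beyond. On $(0,2)$,

$$\varphi\,(\hat p-p_*)=x^{2k}p_*\,\hat p\sum_{l\ne0,-1}s(x+2l)\le4^{1-m}\hat p.$$

As $\int\hat p=1$, we get $F_*\le F(\hat p)+4^{1-m}$.

The function $1-\hat p$ is the distribution function of $2/(1+\zeta^{1/(2m)})$, where $\Pr(\zeta>u)=1/(1+u)$ for $u\ge0$. We have $E\zeta^z=\psi(z)$ for $0\le z<1$. Therefore

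$$F(\hat p)=B\,E\Big(\frac{1+\zeta^{1/(2m)}}2\Big)^{2j-1}=B\,E\,\psi\Big(\frac\nu{2m}\Big),$$

where $\nu$ is binomial with parameters $2j-1$ and $1/2$. The variable $\nu/(2m)$ has mean $\beta/2<1/2$ and variance at most $1/(8m)$. By Hoeffding's inequality it exceeds $3/4$ with probability at most $e^{-m/4}$, and $\psi(\nu/(2m))\le2m$ always. Taylor expansion of $\psi$ on $[0,3/4]$ gives $F(\hat p)\le B(\gamma+C/m)$. Thus $F_*\le(1+C/m)B\gamma$, and Theorem 2 completes the proof. ∎

*Remark 2.* Ritter's bound for noisy data [13, (14)] concerns the range $\sigma\ge n^{-(r+1/2)}$, that is, $\tau\ge\pi^{2m}$. In this range, under the assumptions of Theorem 2,

$$\limsup\frac{e(S_n^\dagger,k)}{\inf_{S_n}e(S_n,k)}\le\Big(1+\frac3{2\pi^{2r+2}}\Big)^{1/2}.$$

For every $r\ge1$, no design can therefore gain as much as one percent asymptotically.

*Remark 3.* Suppose that $f$ and the noise are jointly Gaussian. Then the conditional covariance does not depend on the observed values. All lower bounds thus extend to nonlinear methods which choose $n$ points sequentially, see [11].

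*Remark 4.* We have not tried to optimize the exponent $1/20$. It remains open whether $F(p)\ge F(p_*)$ for every design. By Proposition 2, this inequality would make equidistant points asymptotically optimal for each fixed $r$ at every noise level.
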